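# A Short Proof of Conflict-Free Asymptotic Leakage Comparison for Finite Order Deterministic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The information that a deterministic program reveals about a secret input can be measured by the Rényi entropy $H_\alpha$ of its output, but different values of $\alpha$ may rank two programs differently. Zhu and Srivatsa showed that this disagreement disappears asymptotically for finite order programs, whose number of outputs stays bounded as the input set grows. Whether the upper (or lower) limit of the ratio of two such leakages is zero, finite and positive, or infinite does not depend on $\alpha\in(0,\infty]$. We give a short, self-contained proof of their theorem. One auxiliary function and its derivative replace the asymptotic case analysis, and all finite $\alpha>0$ are handled together. The proof also bounds the ratio at each individual input size.

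## 1 Introduction

A program that handles a password or a key usually reveals something about it through its output. Quantitative information flow analysis assigns a number to this leakage, so that one program can be judged safer than another. The number depends on which entropy is used, and Smith [2] showed that Shannon entropy can be a poor guide to the risk of a secret being guessed. It is therefore useful to know which comparisons survive a change of entropy.

Consider the following two programs, adapted from [1], where the secret $A$ is uniform on $\{0,\dots,N-1\}$.

**PROG Q1** (password check): **if** $A=0$ **then** $O=1$ **else** $O=0$.

**PROG Q2** (range check): **if** $A<\sqrt N$ **then** $O=1$ **else** $O=0$.

The ratio of the output entropy of Q1 to that of Q2 is asymptotic to $N^{-1/2}$ for min-entropy, to $2N^{-1/2}$ for Shannon entropy, and to $N^{-1/8}$ for Rényi entropy with $\alpha=1/4$. The rates differ, yet all three ratios tend to zero. The main theorem of Zhu and Srivatsa [1, Proposition 4.3] says that such agreement is the rule for programs with boundedly many outputs and for all $\alpha\in(0,\infty]$.

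Their argument, the only one we know of, starts from the behavior of $H_\alpha$ as the largest output probability $1-t$ tends to $1$. This is computed separately for $\alpha=\infty$, $1<\alpha<\infty$, $\alpha=1$ and $0<\alpha<1$, and gives the scales $t$, $t\log(1/t)$ and $t^\alpha$. A further step covers the distributions for which $t$ is not small. Finally, they assert without proof that ratios formed from the three scales vanish or diverge together.

In this paper we keep their plan of reducing the entropy to a function of one probability, but we choose a different function $\psi$. It satisfies
$$\min\{\alpha,\tfrac12\}\,\psi(x)\le x\psi'(x)\le\psi(x)$$
on all of $(0,1]$. This one inequality supplies both the monotonicity needed to estimate the entropy and the comparison of ratios. No limit of an entropy is computed, small $t$ is not singled out, and $\alpha=1$ needs no estimate of its own.

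Two ingredients are classical. We pass through the entropy of Havrda and Charvát [4] and Tsallis [5]. We also control a function through bounds on $x\psi'/\psi$, as is done with the Simonenko indices in the theory of Orlicz spaces (see [6]). Among related results, Sason and Verdú [7] give sharp bounds on Rényi entropy in terms of the largest probability, and Harremoës [8] and Sakai and Iwata [9] determine how Rényi entropies with different parameters constrain one another. Those results concern one distribution at a time, and we do not use them. Malacaria [10] obtains agreement between leakage measures in another way, by comparing programs under all priors at once.

**Outline.** Section 2 fixes the model, and Section 3 recalls why the comparison has to ignore constant factors. Section 4 contains the whole proof. Section 5 treats sample programs and shows that the hypotheses are needed. Section 6 is a summary.

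## 2 Model Framework

We use the model of [1], writing $N$ for the size of the input set.

**Definition 2.1.** A *deterministic program* $C$ specifies, for each $N$, a random secret $A\in\{0,\dots,N-1\}$ and an output $O=F_N(A)$. It is a *finite order program* (FOP) if there is an $n$ such that, for every $N$, the output takes at most $n$ values with positive probability.

The secret is uniform in [1] and in our examples. Section 4 allows any distribution.

We list the nonzero masses of a distribution $\mathbf p$ as $p_1\ge p_2\ge\cdots$, and put $p_2=0$ if there is only one. Logarithms are natural, a choice that does not affect ratios. The Rényi entropy [3] is
$$H_\alpha(\mathbf p)=\frac1{1-\alpha}\log\sum_i p_i^\alpha,\qquad H_1(\mathbf p)=-\sum_i p_i\log p_i,\qquad H_\infty(\mathbf p)=-\log p_1 .$$
The only property we need is the standard bound $0\le H_\alpha(\mathbf p)\le\log n$ for a distribution with at most $n$ masses.

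The *leakage* $IL_\alpha(C,N)$ is the Rényi entropy of the output distribution. For two programs $C$ and $C'$, with output distributions $\mathbf p$ and $\mathbf p'$ at size $N$, define
$$R_\alpha(N)=\frac{IL_\alpha(C,N)}{IL_\alpha(C',N)},\qquad f_\alpha=\limsup_{N\to\infty}R_\alpha(N),\qquad g_\alpha=\liminf_{N\to\infty}R_\alpha(N).$$

Leakage vanishes exactly when $p_2=0$, whatever the value of $\alpha$. We read $a/0$ as $\infty$ for $a>0$. Sizes at which both leakages vanish give no ratio and are omitted. We assume that infinitely many sizes remain, so that $f_\alpha$ and $g_\alpha$ are defined.

## 3 Conflicts between Leakage Metrics

A finite leakage ratio, however large, can be reversed by changing $\alpha$. The following example is essentially that of [1, Lemma 4.7]. Fix $0<\varepsilon\le1/2$ and an integer $m\ge1$.

**PROG Q3** (parity): $O=A\bmod 2$.

**PROG Q4**: **if** $A<\varepsilon N$ **then** $O=1+(A\bmod m)$ **else** $O=0$.

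Both are FOPs. Their output distributions converge to $(1/2,1/2)$ and $(1-\varepsilon,\varepsilon/m,\dots,\varepsilon/m)$, respectively. Comparing Q4 with Q3, we get
$$\lim_{N\to\infty}R_\infty(N)=-\log_2(1-\varepsilon),\qquad \lim_{N\to\infty}R_1(N)\ge\varepsilon\log_2m .$$
Given $D>1$, a small $\varepsilon$ makes the first limit less than $1/D$, and a large $m$ then makes the second greater than $D$.

Thus no finite threshold on the ratio works for all FOPs, and we keep only coarser information. The *type* of a number in $[0,\infty]$ records which of the three sets $\{0\}$, $(0,\infty)$, $\{\infty\}$ contains it.

## 4 Comparing Information Leakage in FOPs

Fix $\alpha\in(0,\infty]$ and put $\gamma=\min\{\alpha,1/2\}$. For $\alpha<\infty$ and $0<x\le1$, define
$$\varphi(x)=x\int_x^1u^{\alpha-2}\,du,\qquad \psi(x)=\varphi(x)+2x .$$
For $\alpha=\infty$, put $\psi(x)=x$. Evaluating the integral, and bounding its integrand by $u^{-2}$, gives
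$$(1-\alpha)\varphi(x)=x^\alpha-x,\qquad 0\le\varphi(x)\le1-x. \tag{1}$$
Both relations also hold at $\alpha=1$, where $\varphi(x)=-x\log x$.

The function $\varphi$ is the summand of the Havrda–Charvát–Tsallis entropy. The term $2x$ is added because it makes $x\psi'/\psi$ a weighted average of $\alpha$ and $1/2$.

**Lemma 4.1.** *The function $\psi$ is increasing. For all $x,y\in(0,1]$, the ratio $\psi(x)/\psi(y)$ lies between $x/y$ and $(x/y)^\gamma$.*

*Proof.* This is clear for $\alpha=\infty$. Otherwise, differentiation and (1) give
$$x\psi'(x)=\psi(x)-x^\alpha=\alpha\varphi(x)+x .$$
The middle expression is at most $\psi(x)$, and the last is at least $\gamma\psi(x)$. So $\log\psi(x)$, as a function of $\log x$, has slope in $[\gamma,1]$. Both claims follow. ∎

We next show that $\psi$, evaluated at the second largest probability, determines the entropy up to a constant factor. Write $X\asymp Y$ if $X/Y$ lies between two positive constants that depend only on $\alpha$ and $n$.

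**Proposition 4.2.** *If $\mathbf p$ has at least two and at most $n$ nonzero masses, then $H_\alpha(\mathbf p)\asymp\psi(p_2)$.*

*Proof.* For $\alpha=\infty$, we have
$$p_2\le1-p_1\le-\log p_1\le\frac{1-p_1}{p_1}\le n^2p_2 .$$

For $\alpha<\infty$, put $H=H_\alpha(\mathbf p)$ and $S=\sum_i\varphi(p_i)$. Then
$$S=\int_0^H e^{(1-\alpha)v}\,dv,$$
since both sides equal $(\sum_ip_i^\alpha-1)/(1-\alpha)$, or $H$ when $\alpha=1$. The integrand lies between $1$ and $n^{1-\alpha}$, so $H\asymp S$.

By (1), $\varphi(p_1)\le1-p_1=\sum_{i\ge2}p_i$. Since $\psi$ is increasing,
$$\varphi(p_2)\le S\le\sum_{i\ge2}\bigl(p_i+\varphi(p_i)\bigr)\le n\,\psi(p_2).$$
Finally, $p_2\le1/2$ gives $\varphi(p_2)\ge p_2\int_{1/2}^1u^{\alpha-2}\,du$, so $\varphi(p_2)\asymp\psi(p_2)$. Hence $S\asymp\psi(p_2)$. ∎

The theorem now follows by division. Its last sentence is Proposition 4.3 of [1].

**Theorem 4.3.** *Let $C$ and $C'$ be FOPs, each with at most $n$ outputs at every size. Let $r(N)=p_2/p_2'$ be the ratio of their second largest output probabilities at size $N$. For each $\alpha\in(0,\infty]$ there is a constant $K=K(\alpha,n)>0$ such that, whenever the two leakages are not both zero,*
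$$K^{-1}\min\{r(N),r(N)^\gamma\}\le R_\alpha(N)\le K\max\{r(N),r(N)^\gamma\}, \tag{2}$$
*where $\gamma=\min\{\alpha,1/2\}$. Hence $f_\alpha$ has the same type as $f=\limsup r(N)$, and $g_\alpha$ has the same type as $g=\liminf r(N)$. In particular, if $f_\alpha$ is zero, finite and positive, or infinite for one $\alpha\in(0,\infty]$, then the same is true for every $\alpha\in(0,\infty]$, and likewise for $g_\alpha$.*

*Proof.* If $p_2,p_2'>0$, Proposition 4.2 gives $R_\alpha(N)\asymp\psi(p_2)/\psi(p_2')$, and Lemma 4.1 gives (2). If exactly one of them is zero, then $R_\alpha(N)=r(N)\in\{0,\infty\}$, and (2) holds again.

The two bounds in (2) are continuous increasing functions of $r\in[0,\infty]$. Taking upper limits therefore yields
$$K^{-1}\min\{f,f^\gamma\}\le f_\alpha\le K\max\{f,f^\gamma\}.$$
Both ends have the type of $f$, so $f_\alpha$ does too. Lower limits give the same conclusion for $g_\alpha$ and $g$. Neither $f$ nor $g$ depends on $\alpha$. ∎

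The comparison procedure of [1, Algorithm 4.4] inspects only the types of $f_\infty$ and $g_\infty$. It can therefore be run without evaluating an entropy.

**Algorithm 4.4.** Given FOPs $C$ and $C'$, compute $f$ and $g$ as in Theorem 4.3, and report as follows.

| | $g>0$ | $g=0$ |
|---|---|---|
| $f=\infty$ | $C$ leaks more | incomparable |
| $f<\infty$ | same leakage level | $C'$ leaks more |

By Theorem 4.3, replacing $(f,g)$ with $(f_\alpha,g_\alpha)$ for any $\alpha\in(0,\infty]$ leaves the answer unchanged. This is the sense in which the comparison is conflict-free.

## 5 Results on Sample Programs

For Q1, Q2, Q3 and Q4, the second largest output probability is asymptotic to
$$\frac1N,\qquad\frac1{\sqrt N},\qquad\frac12,\qquad\frac{\varepsilon}{m},$$
respectively. So for every $\alpha\in(0,\infty]$, Algorithm 4.4 ranks Q1 below Q2 and Q2 below Q3. It places Q3 and Q4, the conflicting pair of Section 3, on the same level.

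The same programs show that neither hypothesis of the theorem can be dropped.

First, the value $\alpha=0$ must be excluded. For $N\ge2$, both Q1 and Q3 have two outputs, so $R_0(N)=1$ for this pair. Yet $R_\alpha(N)\to0$ for every $\alpha>0$.

Second, the number of outputs must stay bounded. Take $\varepsilon=1/2$ in Q4 and let $m=N$ grow with the input. The min-entropy of the output tends to $\log2$, while its Shannon entropy is at least $\frac12\log N$. Comparison with Q3 then gives $R_\infty(N)\to1$ and $R_1(N)\to\infty$.

## 6 Summary

We have reproved the theorem of Zhu and Srivatsa for all finite order deterministic programs and all $\alpha\in(0,\infty]$. Up to constants depending on $\alpha$ and on the bound for the number of outputs, the leakage is a function $\psi$ of the second largest output probability. On a logarithmic scale, the slope of $\psi$ stays between $\min\{\alpha,1/2\}$ and $1$. A ratio of leakages therefore vanishes or diverges exactly when the ratio of these probabilities does.
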